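\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Ren}{{\cal R}}
\newcommand{\Hen}{{\cal H}}
\newcommand{\Ben}{{\cal B}}
\newcommand{\Een}{{\cal E}}
\newcommand{\Spec}{\mathrm{Spec}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Asymptotically Optimal Parity Check Matrices for the Redundant Extension of Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The redundant extension of a parity check matrix cuts its rows into sub-blocks of $L$ rows and replaces each sub-block by all of its nontrivial linear combinations. The result depends on the matrix, and not only on the code. This paper determines how much is gained by starting from the best parity check matrix of a random binary linear code of fixed rate $R$ and length $n\to\infty$.

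If the extended matrix has $N=2^{o(n)}$ rows and $L/\log_2N\to a$, the best stopping distance is $(\Phi_R(a)+o(1))\log_2N$, against $(1+o(1))\log_2N$ for a random matrix. The function $\Phi_R\ge 1/R$ is given explicitly by the Gilbert--Varshamov distance of the dual code and by Gallager's function for an erasure channel of capacity $R$. If $L\sim\mu n$ with $0<\mu\le1-R$ and there are $2^{o(n)}$ sub-blocks, the best iterative erasure decoding threshold is $\mu/(R+\mu)$, and the systematic form attains it. A random matrix gives $\mu$.

The upper bound on the stopping distance rests on a property of random codes that is derived from the polynomial Freiman--Ruzsa theorem. In the dual of almost every code, each subspace of dimension $L=o(n)$ has at most $2^{O(L/\log L)}$ words whose relative weight is below $R/2$ by a fixed margin. The constant $R/2$ is sharp.

\subsection*{Keywords}
Stopping set, Redundant extension, Random linear code, Erasure channel, Approximate duality

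\section{Introduction}
Belief propagation (BP) on the binary erasure channel (BEC) fails exactly when the erased positions contain a nonempty stopping set (SS) of the parity check matrix \cite{Di}. Redundant rows can remove small stopping sets. Schwartz and Vardy \cite{SV}, Han and Siegel \cite{HS}, and Hollmann and Tolhuizen \cite{HT} bounded the number of rows needed for this purpose. Hehn et al.\ \cite{Hehn} and Yakimenka et al.\ \cite{Yak} studied that number as a function of the target size $s$. The general probabilistic bounds in these works sample dual codewords uniformly and need about $2^s$ rows. More recently, Zhu \cite{Zhu} showed limits of low-weight redundant rows for random regular LDPC codes. The wider problem of finding a good graphical model for a fixed code was treated by Halford and Chugg \cite{HC}.

Wadayama \cite{Wad} introduced a structured way of adding rows. The matrix $H$ is divided into sub-blocks of $L$ rows, and its {\em redundant extension} $H^{(L)}$ lists all nontrivial linear combinations within each sub-block. However many rows it has, $H^{(L)}$ is described by $H$ alone, and BP on it can be carried out by Gaussian elimination inside the sub-blocks. Wadayama bounded the average SS weight distribution of $H^{(L)}$ for a uniformly random $H$, and obtained a trade-off between the number of rows and the stopping distance.

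Row operations that mix different sub-blocks preserve the code and the size of $H^{(L)}$, but they change the stopping sets. The trade-off in \cite{Wad} therefore describes a random code with a {\em random} basis of its dual. It is natural to ask for the trade-off of the same code with the {\em best} basis. There are $2^{\Theta(n^2)}$ bases, so the ensemble averages of \cite{Wad} do not settle this question, which does not seem to have been considered before.

This paper answers the question for almost all binary codes of a fixed rate $R$ in two regimes. When $H^{(L)}$ has subexponentially many rows, Theorem \ref{th:main} gives the optimal stopping distance up to a factor $1+o(1)$. The asymptotic gain over a random basis is at least $1/R$. The formula also shows that, once the basis is optimized, extension brings no first-order improvement until $L$ exceeds an explicit multiple of $\log n$. When $L\sim\mu n$ and the number of sub-blocks is subexponential, Theorem \ref{th:bp} gives the optimal BP threshold $\mu/(R+\mu)$.

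The main difficulty is to exclude sub-blocks whose row spaces contain unusually many low-weight words. Linear dependencies among low-weight words were studied by Guruswami, H\aa stad and Kopparty \cite{GHK} for list decoding, and by Linial and Mosheiff \cite{LM} for moments of the weight distribution. Here a bound is needed for every subspace of a growing dimension, up to the exact weight at which such a bound fails. Theorem \ref{th:light} supplies it, using approximate duality \cite{BR}, \cite{BLR} and the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

\section{Redundant extension of a given code}
This section fixes the notation and records the performance of a random parity check matrix, which serves as the reference point.

\subsection{Stopping set and optimal stopping distance}
Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, and $\#X$ is the size of a set $X$. A word of $F_2^n$ {\em covers} $S\subseteq[1,n]$ if its support meets $S$ in exactly one position. An SS of a matrix is a set that no row covers. The stopping distance $\Delta(\cdot)$ is the least size of a nonempty SS. The support of a subspace is the union of the supports of its words.

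Throughout, $R\in(0,1)$ is fixed, $K\defeq\lceil Rn\rceil$ and $m\defeq n-K$. The length $n$ tends to infinity through an arbitrary infinite set of integers. Let $\omega\in(0,1/2)$ be the solution of $h(\omega)=R$. Since $h(x)>2x$ on $(0,1/2)$, we have $\omega<R/2$.

A statement holds for {\em almost all codes} if it fails for at most a fraction $2^{-\Omega(n)}$ of the binary linear $[n,K]$ codes $C$. Let $\Ren_{m,n}$ be the uniform ensemble of binary $m\times n$ matrices. The null space of a random member of $\Ren_{m,n}$ and the row space of a random $G\in\Ren_{K,n}$ are both within total variation distance $2^{-\Omega(n)}$ of a uniform $[n,K]$ code. The proofs use the second model, in which $C^\perp=\{v:Gv^T=0\}$. For linearly independent $v_1,\ldots,v_u$,
\begin{equation}\label{indep}
\Pr[v_1,\ldots,v_u\in C^\perp]=2^{-Ku}\le2^{-Run}.
\end{equation}
Also, any $t$ given columns of $G$ have rank $K$ except with probability at most $2^{K-t}$.

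\begin{definition}[Redundant extension \cite{Wad}]
Let $H$ be a $kL\times n$ matrix, divided into $k$ sub-blocks of $L$ consecutive rows. The matrix $H^{(L)}$ consists of the $2^L-1$ nontrivial linear combinations of the rows of each sub-block. It has $N\defeq k(2^L-1)$ rows.
\qed
\end{definition}
We say that a sub-block covers $S$ if a word of its row space does. Thus $S$ is an SS of $H^{(L)}$ if and only if no sub-block covers it.

\begin{definition}[Optimal stopping distance]
For $kL\ge m$, let $\Hen(C;k,L)$ be the set of $kL\times n$ matrices with row space $C^\perp$, and let
\[
\Delta^*(C;k,L)\defeq\max_{H\in\Hen(C;k,L)}\Delta(H^{(L)}).
\]
\qed
\end{definition}
The setting of \cite{Wad} is $kL=m$, where the maximum runs over the ordered bases of $C^\perp$. Allowing $kL>m$ makes $k$ and $L$ separate parameters.

\begin{definition}[Subexponential regime]
Put $\Lambda\defeq L+\log k$, so that $\Lambda-1\le\log N\le\Lambda$. The sequences $k=k(n)$ and $L=L(n)$ are in the {\em subexponential regime with parameter} $a\in[0,1]$ if
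\[
kL\ge m,\qquad \Lambda=o(n),\qquad L/\Lambda\to a .
\]
In this regime $k\to\infty$, $\Lambda\to\infty$ and $\log k=(1-a+o(1))\Lambda$.
\qed
\end{definition}

\subsection{Performance of a random parity check matrix}
The first lemma is a form of the second moment bound in \cite[Lemma 10]{Wad}.

\begin{lemma}\label{le:block}
Let $L,t\ge1$, and let $q$ be the probability that the row space of a uniform $L\times t$ matrix has no word of weight one. Then
\[
q\le2^{t+1-L},\qquad 1-q\ge\tfrac13\min\{1,2^{L-t}\}.
\]
(Proof) The $2^L-1$ nontrivial combinations are uniform and pairwise independent. The number of those with weight one has mean $\nu=(2^L-1)t2^{-t}\ge2^{L-t-1}$ and variance at most $\nu$. The second moment inequality gives $q\le1/(1+\nu)$, and both claims follow.
\qed
\end{lemma}

The next lemma adapts the union bound of \cite{HS} to sub-blocks.

\begin{lemma}\label{le:union}
Consider the subexponential regime, constants $x,c,\kappa>0$, and a family of independent random sub-blocks. Suppose that, for every $S$ with $1\le\#S\le x\Lambda$, there are at least $\kappa k$ members each of which fails to cover $S$ with probability at most
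\begin{equation}\label{cond}
\max\{2^{-c\Lambda},\ 1-2^{c\Lambda}/k\}.
\end{equation}
Then, with probability tending to one, all these sets are covered.\\
(Proof) Let $W=\lfloor x\Lambda\rfloor$. Since $n/W=O(n/L)=O(k)$, the number of sets is at most $(en/W)^W=2^{O(\Lambda\log k)}$. A given set remains uncovered with probability at most $\max\{2^{-c\kappa k\Lambda},\exp(-\kappa2^{c\Lambda})\}$. The union bound tends to zero, because $\log k=o(k)$ and $\Lambda\log k\le\Lambda^2=o(2^{c\Lambda})$.
\qed
\end{lemma}

\begin{lemma}\label{le:base}
Let $kL=m$ and let $H$ be uniform in $\Ren_{m,n}$.

(i) In the subexponential regime, $\Delta(H^{(L)})/\log N\to1$ in probability.

(ii) If $k$ is fixed and $\mu=(1-R)/k$, the average block error probability of BP on $H^{(L)}$ over BEC$(\epsilon)$ tends to 0 for $\epsilon<\mu$ and to 1 for $\epsilon>\mu$.\\
(Proof) A fixed set of size $w$ is an SS with probability at least $1-Nw2^{-w}$. This gives the upper bound in (i) and the case $\epsilon>\mu$ of (ii). If $\epsilon<\mu$, then with probability tending to one the erased columns of the first sub-block are independent, and this sub-block recovers every erasure.

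For the lower bound in (i), let $0<x<1$ and apply Lemma \ref{le:block} with $t=\#S\le x\Lambda$. If $a=1$, then $q\le2^{-\Omega(\Lambda)}$. If $a<1$, then $k(1-q)\ge\frac13\min\{k,2^{(1-x)\Lambda}\}=2^{\Omega(\Lambda)}$. Lemma \ref{le:union} applies in both cases.
\qed
\end{lemma}

\section{Subspaces of the dual of a random code}
Any subspace of $C^\perp$ of dimension $L$ can be the row space of a sub-block. This section establishes properties that hold for all such subspaces simultaneously.

\subsection{Support size}
The following estimate of the generalized Hamming weights \cite{Wei} is standard. Its proof is included in the Appendix.

\begin{lemma}\label{le:ghw}
Fix $0<p<\omega$ and $0<\theta<R$, and put $r_0=\lceil3/(R-\theta)\rceil$. For almost all codes, every nonzero word of $C^\perp$ has weight at least $pn$, and every subspace of $C^\perp$ of dimension $r\ge r_0$ has support size at least $\theta n+r$.
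\qed
\end{lemma}

\subsection{Number of low-weight words}
Lemma \ref{le:ghw} shows that the {\em average} weight in a large subspace is at least about $Rn/2$. It leaves open whether a constant fraction of the words could be much lighter. To exclude this we use the following result. Ben-Sasson, Lovett and Ron-Zewi derived it from the polynomial Freiman--Ruzsa conjecture (\cite{BLR}, Lemma 1.10 of the arXiv version). That conjecture was proved by Gowers, Green, Manners and Tao \cite[Theorem 1.2]{GGMT}.

\begin{lemma}[Approximate duality]\label{le:ad}
There is an absolute constant $c_0\ge1$ such that the following holds for all large $u$. Let $Y,B\subseteq F_2^u$ be nonempty, and suppose that the average of $(-1)^{y\cdot z}$ over $(y,z)\in Y\times B$ has absolute value at least $2^{-\sqrt u}$. Then there are $Y'\subseteq Y$ and $B'\subseteq B$, each of relative size at least $2^{-c_0u/\log u}$, such that $y\cdot z$ is constant on $Y'\times B'$.
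\qed
\end{lemma}

\begin{definition}[Spread set and spectrum]
A nonempty set $Y\subseteq F_2^u$ is {\em $\gamma$-spread} if, for every $j$, each affine subspace of codimension $j$ contains at most $2^{-\gamma j}\#Y$ points of $Y$. We write
\[
\hat Y(z)\defeq\frac1{\#Y}\sum_{y\in Y}(-1)^{y\cdot z},\qquad
\Spec_\eta(Y)\defeq\{z\in F_2^u:|\hat Y(z)|\ge\eta\}.
\]
\qed
\end{definition}
Passing to a spread subset is a known device; see Kelley and Meka \cite{KM} and, in connection with approximate duality, Doron and Goodman \cite{DG}. The next lemma places the spectra of all sufficiently spread sets inside a short list of small sets.

\begin{lemma}\label{le:list}
For each $\eta\in(0,1)$ there is $u_0$ with the following property. For $u\ge u_0$ there is a family $\Ben_u$ of at most $2^{37u^2/\eta^2}$ subsets of $F_2^u$, each of size at most $2^{\eta u}$, such that $\Spec_\eta(Y)$ lies in a member of $\Ben_u$ whenever $Y$ is $\gamma$-spread and
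\begin{equation}\label{gamma}
\frac{3c_0}{\eta\log u}\le\gamma\le1 .
\end{equation}
(Proof) We first bound the size of $\Spec_{\eta/3}(Y)$. Split this set according to the sign of $\hat Y$, and let $B$ be the larger part. For large $u$ we have $\eta/3\ge2^{-\sqrt u}$, so Lemma \ref{le:ad} provides $Y'$ and $B'$. The set $Y'$ lies in an affine subspace whose codimension is the rank of $B'$, which is at least $\log\#B'$. Spreadness gives $\gamma\log\#B'\le c_0u/\log u$. Hence
\[
\log\#\Spec_{\eta/3}(Y)\le1+\Bigl(1+\frac1\gamma\Bigr)\frac{c_0u}{\log u}
\le\frac{3c_0u}{\gamma\log u}\le\eta u .
\]

Next, draw $\ell=\lceil36u/\eta^2\rceil$ independent uniform points $y_1,\ldots,y_\ell$ of $Y$, and put $f(z)=\ell^{-1}\sum_i(-1)^{y_i\cdot z}$. By Hoeffding's inequality, the probability that $|f(z)-\hat Y(z)|>\eta/3$ for some $z$ is at most $2^{u+1}e^{-2u}<1$. Some sample therefore satisfies
\[
\Spec_\eta(Y)\subseteq\{z:|f(z)|\ge2\eta/3\}\subseteq\Spec_{\eta/3}(Y).
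\]
The middle set is determined by $\ell u\le37u^2/\eta^2$ bits. Let $\Ben_u$ consist of all sets of this form that have size at most $2^{\eta u}$.
\qed
\end{lemma}

\begin{theorem}[Low-weight words in a subspace]\label{th:light}
Fix $0<\theta<R$. There are constants $c_1,c_2>0$ such that almost all codes have the following property. For all $2\le L\le c_1n$, every subspace of $C^\perp$ of dimension at most $L$ contains at most $2^{c_2L/\log L}$ words of weight at most $\theta n/2$.\\
(Proof) Put $\eta=(R-\theta)/5$, $c_1=\eta^3/37$ and $u_1=\max\{u_0,1/\eta\}$. For $u_1\le u\le c_1n$, call a $u\times n$ matrix {\em concentrated} if it has rank $u$ and at least $(1-\theta-\eta)n$ of its columns lie in one member of $\Ben_u$. Such a matrix is specified by the member, the positions of these columns, their values, and the values of the other columns. The number of concentrated $u\times n$ matrices is thus at most
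\[
2^{37u^2/\eta^2}\cdot2^n\cdot2^{\eta un}\cdot2^{(\theta+\eta)un}\le2^{(\theta+4\eta)un}=2^{(R-\eta)un}.
\]
By (\ref{indep}) and a sum over $u$, almost all codes admit no concentrated matrix with all rows in $C^\perp$. Fix such a code.

Let $\gamma=6c_0/(\eta\log L)$. Bounded values of $L$ are handled by enlarging $c_2$, so we may assume $\gamma\le1$ and $\gamma L\ge\max\{\sqrt L,u_1\}$. Let $D\subseteq C^\perp$ have dimension at most $L$, and let $A$ be its set of words of weight at most $\theta n/2$. It suffices to derive a contradiction from $\#A>2^{2\gamma L}$.

Choose an affine subspace $F\subseteq D$ that maximizes $\#(A\cap F)\,2^{-\gamma\dim F}$, and let $u=\dim F$. Comparison with $D$ gives $\#(A\cap F)\ge2^{\gamma L}$, so $\gamma L\le u\le L$. In particular, $u_1\le u\le c_1n$ and $\log u\ge\frac12\log L$, which implies (\ref{gamma}). Write
\[
F=\{b+yM:y\in F_2^u\},\qquad Y=\{y:b+yM\in A\},
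\]
where $M$ is a $u\times n$ matrix of rank $u$ with rows in $D$. The maximality of $F$ implies that $Y$ is $\gamma$-spread.

Let $z_1,\ldots,z_n$ be the columns of $M$. Every word $b+yM$ with $y\in Y$ has weight at most $\theta n/2$, so
\[
\sum_{i=1}^n|\hat Y(z_i)|\ge\frac1{\#Y}\sum_{y\in Y}\sum_{i=1}^n(-1)^{b_i+y\cdot z_i}\ge(1-\theta)n .
\]
Each term on the left is at most 1, and the columns outside $\Spec_\eta(Y)$ contribute at most $\eta n$ in total. Hence at least $(1-\theta-\eta)n$ columns lie in $\Spec_\eta(Y)$. By Lemma \ref{le:list}, $M$ is concentrated, which is a contradiction.
\qed
\end{theorem}

Doron and Goodman \cite[Theorem 1.3]{DG} have recently improved the bounds in approximate duality. We do not need the improvement, since only the estimate $2^{o(L)}$ is used below.

\begin{example}
The weight $Rn/2$ in Theorem \ref{th:light} cannot be raised. Let $R<\theta'<\theta<1$. For any $[n,K]$ code, the dual words supported in the first $\lfloor\theta'n\rfloor$ positions form a space of dimension at least $(\theta'-R)n-2$. Each of its subspaces has average weight at most $\theta'n/2$. By Markov's inequality, at least a fraction $1-\theta'/\theta$ of the words of such a subspace have weight at most $\theta n/2$.
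\qed
\end{example}

\section{Optimal stopping distance}
In this section, matching bounds on $\Delta^*$ are derived. Lemmas \ref{le:vanish}--\ref{le:lower} assume the subexponential regime with parameter $a$.

Gallager's function \cite{Gal} of a BEC with capacity $\theta$ is
\[
E_\theta(\rho)\defeq-\log(1-\theta+\theta2^{-\rho}),\qquad0\le\rho\le1 .
\]
With $E_*\defeq-\log(1-\omega)$, define
\begin{equation}\label{Phi}
\phi_1(a)\defeq\frac{1-a}{E_*},\qquad
\phi_2(a)\defeq\inf_{0<\rho\le1}\frac{1-a+\rho a}{E_R(\rho)},\qquad
\Phi_R(a)\defeq\max\{\phi_1(a),\phi_2(a)\}.
\end{equation}
Jensen's inequality gives $E_R(\rho)\le R\rho$, and $E_R(\rho)/\rho\to R$ as $\rho\to0$. Consequently $\Phi_R(a)\ge\phi_2(a)\ge1/R$ and $\Phi_R(1)=1/R$.

\subsection{Upper bound}
As in the covering bound of \cite{SV}, we show that a single sub-block covers few sets. The next lemma reveals random positions one at a time and follows the subspace that vanishes on them. Support weights are used in a related way in \cite{Didier} and \cite{PSZ}. Theorem \ref{th:light} is what makes the resulting exponent tight.

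\begin{lemma}\label{le:vanish}
Fix $0<p<\omega$, $0<\theta<R$ and $0<\rho\le1$. For almost all codes, the following holds uniformly in $t$ and in the subspaces $D\subseteq C^\perp$ of dimension at most $L$. If $J$ is a uniform $t$-subset of $[1,n]$, then
\[
\Pr[\mbox{a nonzero word of $D$ vanishes on $J$}]\le2^{o(\Lambda)}(1-p)^t+O\bigl(2^{\rho L-tE_\theta(\rho)}\bigr).
\]
(Proof) Fix $\theta'\in(\theta,R)$, and call a word {\em heavy} if its weight exceeds $\theta'n/2$. By Theorem \ref{th:light}, applied with $\theta'$ and $\lceil\Lambda\rceil$, only $2^{o(\Lambda)}$ nonzero words of $D$ are not heavy. By Lemma \ref{le:ghw}, each of them vanishes on $J$ with probability at most $(1-p)^t$. This gives the first term.

For the heavy words, reveal the elements of $J$ in random order. Let $D_j$ be the subspace of $D$ that vanishes on the first $j$ elements. With $r_0$ from Lemma \ref{le:ghw} and $\xi=1-\theta/\theta'$, put
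\[
g(r)=2^{\rho r}\xi^{-\min\{r,r_0\}} .
\]
Let $Z_j=g(\dim D_j)$ if $D_j$ contains a heavy word, and $Z_j=0$ otherwise. Once $Z_j$ is zero, it stays zero.

Condition on the first $j$ elements, and suppose that $Z_j>0$. None of these elements is in the support of $D_j$. The next element therefore falls in the support with probability at least its size divided by $n$. If it does, the dimension drops by one; otherwise $D_{j+1}=D_j$. There are two cases.
\begin{itemize}
\item If $\dim D_j>r_0$, a drop has probability at least $\theta$ and multiplies $g$ by $2^{-\rho}$. The conditional mean of $Z_{j+1}/Z_j$ is at most $1-\theta+\theta2^{-\rho}$.
\item If $\dim D_j\le r_0$, the heavy word ensures that a drop has probability at least $\theta'/2$. A drop multiplies $g$ by at most $\xi$. The conditional mean is at most $1-(1-\xi)\theta'/2=1-\theta/2$, which is at most $1-\theta+\theta2^{-\rho}$ because $\rho\le1$.
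\end{itemize}
Since $g\ge1$, it follows that $\Pr[Z_t>0]\le\mathbb E[Z_t]\le\xi^{-r_0}2^{\rho L-tE_\theta(\rho)}$.
\qed
\end{lemma}

\begin{lemma}\label{le:upper}
Fix $x>\Phi_R(a)$. For almost all codes and every $H\in\Hen(C;k,L)$, all but a fraction $2^{-\Omega(\Lambda)}$ of the sets of size $w=\lceil x\Lambda\rceil$ are stopping sets of $H^{(L)}$.\\
(Proof) By (\ref{Phi}) and continuity, there are $p<\omega$, $\theta<R$ and $\rho\in(0,1]$ such that
\begin{equation}\label{slack}
-x\log(1-p)>1-a,\qquad xE_\theta(\rho)>1-a+\rho a .
\end{equation}
Let $S=\{i_1,\ldots,i_w\}$ be a uniform $w$-set in random order. A word that covers $S$ is nonzero and vanishes on one of the sets $S\setminus\{i_j\}$. Each of these is a uniform $(w-1)$-set. Applying Lemma \ref{le:vanish} to the $k$ row spaces, we find that $S$ is covered with probability at most
\[
kw\Bigl(2^{o(\Lambda)}(1-p)^{w-1}+O\bigl(2^{\rho L-(w-1)E_\theta(\rho)}\bigr)\Bigr).
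\]
By (\ref{slack}), this is $2^{-\Omega(\Lambda)}$.
\qed
\end{lemma}

\subsection{Lower bound}
Three kinds of random sub-block are used. A {\em light} sub-block consists of dual words of relative weight just above $\omega$. A {\em shortened} sub-block consists of uniform dual words supported in a common random set of density just above $R$; such words are found by Gaussian elimination, as in Prange's information set method \cite{Prange}. A {\em dense} sub-block consists of uniform dual words. The precise definitions and the proof of the next lemma are in the Appendix.

\begin{lemma}\label{le:types}
Fix $x>0$, $\omega<p<1/2$ and $R<\theta<1$, and put $W=\lfloor x\Lambda\rfloor$. There is a constant $\zeta\in(0,1)$ such that, for almost all codes, there are three distributions on $L\times n$ matrices with rows in $C^\perp$ that have the following properties, uniformly for $1\le\#S\le W$.

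(i) A light sub-block covers $S$ with probability at least $2^{-o(\Lambda)}(1-p)^W$.

(ii) Up to total variation distance $2^{-\Omega(n)}$, the columns in $S$ of a shortened sub-block are distributed as follows. Each position is declared {\em active} independently with probability $\theta$. The active columns are independent and uniform, and the others are zero.

(iii) The columns in $S$ of a dense sub-block are independent and uniform.

(iv) In each distribution, given the preceding rows, a row takes any particular value with probability at most $2^{-\zeta n}$.
\qed
\end{lemma}

\begin{lemma}\label{le:lower}
Fix $0<x<\Phi_R(a)$. For almost all codes, $\Delta^*(C;k,L)>x\Lambda$.\\
(Proof) We first choose $p$, $\theta$ and $c>0$ so that, for every $S$ with $1\le\#S\le W$, one of the three kinds satisfies (\ref{cond}). A parameter that is not mentioned in a case is chosen arbitrarily. The error in Lemma \ref{le:types}(ii) is negligible throughout, since $\Lambda=o(n)$.

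{\em Case 1: $x<\phi_1(a)$.} Choose $p>\omega$ with $-x\log(1-p)<1-a$. A light sub-block covers $S$ with probability at least $2^{\Omega(\Lambda)}/k$.

{\em Case 2: $a<1$ and $x<\phi_2(a)$.} Here $xE_R(\rho)-\rho a<1-a$ for all $\rho\in[0,1]$. By compactness there is $\theta>R$ with
\begin{equation}\label{psi}
\psi\defeq\max_{0\le\rho\le1}\{xE_\theta(\rho)-\rho a\}<1-a .
\end{equation}
Consider a shortened sub-block. The first position of $S$ is active with probability $\theta$. The number of other active positions in $S$ is stochastically dominated by a binomial variable $X$ with parameters $W$ and $\theta$. By Lemma \ref{le:block}, the covering probability is at least
\[
\tfrac\theta3\,\mathbb E\bigl[\min\{1,2^{L-1-X}\}\bigr]-2^{-\Omega(n)} .
\]
Keep only the term $X=\lfloor\tau W\rfloor$ for a fixed $\tau\in[0,1]$. This gives the lower bound $2^{-(e(\tau)+o(1))\Lambda}$, where
\[
e(\tau)=x\,\mathrm{KL}(\tau\|\theta)+\max\{x\tau-a,0\}
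=\max_{0\le\rho\le1}\{x\,\mathrm{KL}(\tau\|\theta)+\rho(x\tau-a)\}
\]
and KL is the binary divergence. The last expression in braces is convex in $\tau$ and linear in $\rho$. Moreover, $\min_\tau\{\mathrm{KL}(\tau\|\theta)+\rho\tau\}=E_\theta(\rho)$. The minimax theorem gives $\min_\tau e(\tau)=\psi$. By (\ref{psi}), the covering probability is at least $2^{\Omega(\Lambda)}/k$.

{\em Case 3: $a=1$.} Now $x<1/R$, and we choose $\theta\in(R,1)$ with $\theta x<1$. If $\#S\le L/2$, a dense sub-block fails with probability at most $2^{1-L/2}$ by Lemma \ref{le:block}. If $L/2<\#S\le W$, take a shortened sub-block and let $t$ be the number of active positions in $S$. Its mean is at most $(\theta x+o(1))L$, and $\Pr[t=0]\le(1-\theta)^{L/2}$. By Hoeffding's inequality,
\[
1\le t\le(1+\theta x)L/2
\]
except with probability $2^{-\Omega(\Lambda)}$. For such $t$, Lemma \ref{le:block} bounds the failure probability by $2^{1-(1-\theta x)L/2}=2^{-\Omega(\Lambda)}$.

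These cases are exhaustive. Now draw $k'=\lfloor\zeta k/12\rfloor$ sub-blocks of each kind, all independently. By Lemma \ref{le:union}, with probability tending to one they cover every nonempty set of size at most $W$.

It remains to complete them to a member of $\Hen(C;k,L)$. If $3k'L\le\zeta n/2$, Lemma \ref{le:types}(iv) shows that the $3k'L$ rows are independent with probability at least $1-n2^{-\zeta n/2}$. They then extend to a basis of $C^\perp$, and any rows left over are filled with arbitrary dual words. If $3k'L>\zeta n/2$, then $kL>2n$. Since $3k'\le k/4$, more than $n$ rows are still free, and they can hold an entire basis. The added sub-blocks create no new SS.
\qed
\end{lemma}

Cases 2 and 3 do not use light sub-blocks. The value $\phi_2(a)\ge1/R$ is therefore reached by random choices and Gaussian elimination alone, without a search for low-weight words.

\subsection{Trade-off between the number of rows and the stopping distance}

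\begin{theorem}[Optimal stopping distance]\label{th:main}
Consider the subexponential regime with parameter $a$. For each fixed $\delta>0$, almost all codes satisfy
\[
\left|\frac{\Delta^*(C;k,L)}{\log N}-\Phi_R(a)\right|\le\delta .
\]
(Proof) Combine Lemmas \ref{le:upper} and \ref{le:lower} with $\log N=\Lambda+O(1)$.
\qed
\end{theorem}

By Lemma \ref{le:base}(i), $\Phi_R(a)$ is the asymptotic factor by which the best basis improves on a random one. The first corollary treats extensions with polynomially many rows.

\begin{corollary}\label{co:poly}
Let $kL=m$ and $L/\log n\to\lambda\in[0,\infty)$. For a uniformly random $[n,K]$ code,
\begin{equation}\label{poly}
\frac{\Delta^*(C;k,L)}{\log n}\to\max\left\{\frac1{E_*},\ \min_{0<\rho\le1}\frac{1+\rho\lambda}{E_R(\rho)}\right\}
\end{equation}
in probability. The limit equals its value for $L=1$ if and only if $\lambda\le\lambda^*$, where
\[
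\lambda^*\defeq\max_{0<\rho\le1}\frac{E_R(\rho)-E_*}{\rho E_*}>0 .
\]
(Proof) We have $\log N\sim(1+\lambda)\log n$ and $a=\lambda/(1+\lambda)$, which gives (\ref{poly}). The second entry of the maximum is at most the first exactly when $\lambda\le\lambda^*$. Finally, $\omega<R/2$ implies $E_*<E_R(1)$, so $\lambda^*>0$.
\qed
\end{corollary}

\begin{example}
Let $R=1/2$. Then $\omega\approx0.110$, $E_*\approx0.168$, $E_R(1)\approx0.415$ and $\lambda^*\approx1.47$. Table \ref{tb:poly} compares the two choices of basis. The best matrix without any redundant row has a larger stopping distance than the extension of a random matrix to about $n^5$ rows. On the other hand, no extension of a basis to about $n^2$ rows improves on that matrix to first order.
\qed
\begin{table}[htbp]
\caption{Limit of the stopping distance divided by $\log_2n$, for $R=1/2$, $kL=m$ and $L/\log_2n\to\lambda$.}
\label{tb:poly}
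\begin{center}
\begin{tabular}{rrrr}
\hline\hline
$\lambda$ & Number of rows & Random basis & Best basis\\
\hline
0 & $n^{1+o(1)}$ & 1 & 5.95\\
1 & $n^{2+o(1)}$ & 2 & 5.95\\
2 & $n^{3+o(1)}$ & 3 & 7.23\\
4 & $n^{5+o(1)}$ & 5 & 12.05\\
10 & $n^{11+o(1)}$ & 11 & 25.97\\
\hline
\end{tabular}
\end{center}
\end{table}
\end{example}

The asymptotic analysis in \cite{Wad} keeps $k$ fixed, so that $L\sim\mu n$ with $\mu=(1-R)/k$. In that setting the critical exponent of the random ensemble is at most $\mu$ \cite[Corollary 1]{Wad}. The second corollary shows that, for small $\mu$, the best basis gives a relative stopping distance of about $\mu/R$.

\begin{corollary}\label{co:fixed}
For every $\delta>0$ there is $k_0$ with the following property. If $k\ge k_0$ is fixed and $kL=m$, then with probability tending to one a uniformly random $[n,K]$ code satisfies
\[
(1-\delta)L/R\le\Delta^*(C;k,L)\le(1+\delta)L/R .
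\]
(Proof) Otherwise there are $k_j\to\infty$ and increasing lengths $n_j\ge2^{k_j}$ such that the claim fails, with $k=k_j$, for at least a fraction $1/n_j$ of the codes of length $n_j$. This sequence is in the subexponential regime with $a=1$. Theorem \ref{th:main} bounds the same fraction by $2^{-\Omega(n_j)}$, which is a contradiction.
\qed
\end{corollary}

\section{Optimal BP threshold}
This section concerns random erasures and an extension degree $L$ that is linear in $n$. In this regime the optimum is attained by a familiar matrix.

\begin{definition}[Systematic matrix]
Let $L\le m\le kL$, and let $I$ be the lexicographically first information set of $C$. For $i\notin I$, let $v_i$ be the unique dual word with support in $I\cup\{i\}$ and a one at position $i$. By a rule depending only on $I$, write $[1,n]\setminus I$ as a union of sets $P_1,\ldots,P_k$ of size $L$. The {\em systematic matrix} is the member of $\Hen(C;k,L)$ whose $j$-th sub-block has the rows $v_i$, $i\in P_j$.
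\qed
\end{definition}
For $kL=m$ this is the usual systematic parity check matrix.

\begin{theorem}[Optimal BP threshold]\label{th:bp}
Let $L\le m\le kL$, $L/n\to\mu>0$ and $\log k=o(n)$. Fix an erasure probability $\epsilon\in(0,1)$. The following statements hold for almost all codes.

(i) If $\epsilon<\mu/(R+\mu)$, then BP on the extension of the systematic matrix has block error probability $2^{-\Omega(n)}$.

(ii) If $\epsilon>\mu/(R+\mu)$, then for every $H\in\Hen(C;k,L)$, with probability $1-2^{-\Omega(n)}$, BP on $H^{(L)}$ recovers no erased symbol.\\
(Proof) Let $\Een$ be the erased set. Note that $\epsilon<\mu/(R+\mu)$ is equivalent to $(1-\epsilon)(R+\mu)>R$.

(i) The $j$-th sub-block spans all dual words supported in $T_j=I\cup P_j$. Suppose that $G$ has rank $K$ on $T_j\setminus\Een$. Then each $i\in T_j\cap\Een$ is the only erased position of some such word, and BP recovers it. The sets $T_j$ cover $[1,n]$, so decoding succeeds if this rank condition holds for every $j$.

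First let $I$ be any fixed $K$-set, chosen independently of $G$, and form the sets $T_j$ from it. Each has $K+L$ elements. For a small constant $\beta>0$, Hoeffding's inequality gives $\#(T_j\setminus\Een)\ge K+\beta n$ except with probability $2^{-\Omega(n)}$. Since $k=2^{o(n)}$, the probability over $(G,\Een)$ that the rank condition fails for some $j$ is at most $2^{-\beta'n}$, where $\beta'>0$ does not depend on $I$.

Choose $\delta\in(0,\min\{1/2,1-R\})$ with $h(\delta)\le\beta'/2$. Except with probability $2^{-\Omega(n)}$, the first information set lies in the first $K+\lfloor\delta n\rfloor$ positions. This leaves at most $2^{h(\delta)n}$ candidates for it. A union bound over the candidates shows that the average block error probability is $2^{-\Omega(n)}$. Markov's inequality gives (i).

(ii) Fix $p\in(0,\omega)$. Choose $\theta<R$ and $0<\sigma<\min\{p,\theta\}$ such that
\begin{equation}\label{sigma}
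(1-\epsilon)\Bigl(1+\frac\mu{\theta-\sigma}\Bigr)<1 ,
\end{equation}
and fix a code that satisfies Lemma \ref{le:ghw}. Let $D\subseteq C^\perp$ have dimension at most $L$. Call a set {\em deficient} if a nonzero word of $D$ vanishes on it.

Give the positions independent exponential arrival times of mean one. We may take $\Een$ to be the set of positions that have arrived by time $-\ln(1-\epsilon)$. Follow the subspace of $D$ that vanishes on the positions which have arrived, and let $\Theta$ be the time at which it becomes zero. No position in the support of the current subspace has arrived yet. Given the past, the wait for the next drop in dimension is therefore exponential, with rate equal to the support size. At dimension $r\ge1$ this rate is at least $pn$, and it is at least $\theta n+r$ if $r\ge r_0$. Successive conditioning gives
\[
\mathbb E[e^{\sigma n\Theta}]\le\Bigl(1-\frac\sigma p\Bigr)^{-r_0}\prod_{r=1}^L\Bigl(1+\frac{\sigma n}{(\theta-\sigma)n+r}\Bigr)
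\le\Bigl(1-\frac\sigma p\Bigr)^{-r_0}\Bigl(1+\frac L{(\theta-\sigma)n}\Bigr)^{\sigma n},
\]
where the last step uses $1+y\le e^y$ and bounds the resulting sum by an integral. Markov's inequality and (\ref{sigma}) now yield
\[
\Pr[\Een\mbox{ is deficient}]=\Pr[\Theta>-\ln(1-\epsilon)]\le(1-\epsilon)^{\sigma n}\,\mathbb E[e^{\sigma n\Theta}]=2^{-\Omega(n)},
\]
uniformly in $D$.

If a word of $D$ covers $\Een$, then $\Een\setminus\{i\}$ is deficient for some $i\in\Een$. For each $i$,
\[
\Pr[i\in\Een,\ \Een\setminus\{i\}\mbox{ is deficient}]=\frac\epsilon{1-\epsilon}\Pr[i\notin\Een,\ \Een\mbox{ is deficient}]=2^{-\Omega(n)} .
\]
Sum over the $n$ positions and the $k$ row spaces. With probability $1-2^{-\Omega(n)}$, the set $\Een$ is itself an SS of $H^{(L)}$.
\qed
\end{theorem}

\begin{example}
Let $R=1/2$ and $kL=m$. For $k=2,5,10$, a random matrix has thresholds $1/4$, $1/10$ and $1/20$ by Lemma \ref{le:base}(ii). Bringing the same matrix into systematic form before extending it raises these to $1/3$, $1/6$ and $1/11$. The code and the number of rows are unchanged, and no other choice of basis gives a higher threshold.
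\qed
\end{example}

\section{Conclusion}
For almost all binary codes of a fixed rate, the choice of parity check matrix changes the first-order performance of the redundant extension. With subexponentially many rows, the best choice multiplies the stopping distance by $\Phi_R(a)\ge1/R$. With $L\sim\mu n$ and subexponentially many sub-blocks, the best BP threshold is $\mu/(R+\mu)$.

Two questions remain open. For a fixed number $k\ge2$ of sub-blocks, the exact optimal relative stopping distance is not determined here; Corollary \ref{co:fixed} gives only its behavior for large $k$. The true order of the number of low-weight words in Theorem \ref{th:light} is also undetermined, and it would be interesting to know whether it is polynomial in $L$.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{le:ghw}}
There are at most $2^{h(p)n}$ words of weight below $pn$, and $h(p)<R$. The first claim follows from (\ref{indep}).

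Consider an $r$-dimensional subspace with support size $t<\theta n+r$. Its reduced echelon basis is determined by the support, the pivot positions, and at most $r(t-r)\le\theta rn$ further bits. There are thus at most $2^{2n+\theta rn}$ such subspaces. By (\ref{indep}), the probability that one of them lies in $C^\perp$ is at most $2^{2n-(R-\theta)rn}$, which is at most $2^{-n}$ for $r\ge r_0$. A sum over $r\le n$ completes the proof.
\qed

\subsection*{Proof of Lemma \ref{le:types}}
Since $W=o(n)$, there are $2^{o(n)}$ sets $S$ of size at most $W$. Let
\[
\zeta=\tfrac13\min\{h(p)-R,\ \theta-R\}.
\]

{\em Light sub-blocks.} Put $d=\lceil pn\rceil$. The rows are chosen independently and uniformly among the words of weight $d$ in $C^\perp$. Among all words of weight $d$ in $F_2^n$, the fraction that cover a given set $S$ of size $s\in[1,W]$ is
\[
f_s=s\,\frac dn\prod_{i=1}^{s-1}\frac{n-d-i+1}{n-i}\ge p\,(1-p-o(1))^W=2^{-o(\Lambda)}(1-p)^W .
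\]
Let $U$ count the words of weight $d$ in $C^\perp$, and let $U_S$ count those among them that cover $S$. Then $\mathbb E[U_S]=f_s\,\mathbb E[U]$, and both means are $2^{(h(p)-R+o(1))n}$. Distinct nonzero binary words are linearly independent in pairs, so by (\ref{indep}) each variance is at most the corresponding mean. Chebyshev's inequality and a union bound show that, for almost all codes, $U$ and all the $U_S$ are within a factor 2 of their means. The first row then covers $S$ with probability $U_S/U\ge f_s/4$, which proves (i). Property (iv) follows from $U\ge2^{\zeta n}$.

{\em Shortened sub-blocks.} Call $T\subseteq[1,n]$ {\em good} if $\#T\ge(R+\theta)n/2$ and $G$ has rank $K$ on $T\setminus S$ for every $S$ with $\#S\le W$. Let $T$ contain each position independently with probability $\theta$. The probability over $(G,T)$ that $T$ is not good is at most
\[
2^{-\Omega(n)}+2^{o(n)}\,2^{K+W-(R+\theta)n/2}=2^{-\Omega(n)} .
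\]
By Markov's inequality, for almost all codes the set $T$ is good with probability $1-2^{-\Omega(n)}$.

Draw $T$ conditioned on being good. Then choose the rows independently and uniformly among the dual words supported in $T$. These words form a space of dimension $\#T-K\ge\zeta n$, which gives (iv). Because $G$ has rank $K$ on $T\setminus S$, every assignment of values to $S\cap T$ extends to a word of this space. Given $T$, the entries of the sub-block in the columns $S\cap T$ are therefore independent and uniform, and the columns in $S\setminus T$ are zero. The conditioning changes the law of $T$ by $2^{-\Omega(n)}$ in total variation, which proves (ii).

{\em Dense sub-blocks.} A superset of a good set is good. The preceding argument with $T=[1,n]$ gives (iii) and (iv).
\qed

\end{document}
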